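# ROBUSTNESS OF STABLE KKT POINTS UNDER HIGHER-ORDER PERTURBATIONS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Karush-Kuhn-Tucker (KKT) pair of a canonically perturbed nonlinear program is called stable if the KKT map is locally nonempty-valued and upper-Lipschitz there. At a local minimizer, the quadratic model of the program settles whether this is so. We prove that, without local optimality, no algorithm can tell from a rational quadratic model whether all $C^2$ programs with that model are stable. This holds in 38 variables with arbitrarily many inequality constraints, and also for nonnegativity constraints in arbitrarily many variables. It remains true if the model may be altered only by adding to its objective a homogeneous polynomial of degree at least three. For models with linearly independent constraints and nonsingular reduced Hessians, we give a finite test that is necessary and sufficient.

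## 1. INTRODUCTION

Our subject is the parametric nonlinear program

$$\text{minimize } g_0(w,x)+\langle v,x\rangle\quad\text{subject to}\quad g_i(w,x)-u_i\ \begin{cases}=0,& 1\le i\le r,\\ \le 0,& r<i\le m,\end{cases}\tag{1}$$

in which $x\in\mathbb R^n$, the functions $g_i$ are of class $C^2$, and $p=(v,u,w)$ is a finite-dimensional parameter. With $L=g_0+\sum y_ig_i$ and $Y=\mathbb R^r\times\mathbb R_+^{m-r}$, the *KKT pairs* are the solutions $(x,y)$ of

$$v+\nabla_xL(w,x,y)=0,\qquad -u+\nabla_yL(w,x,y)\in N_Y(y).\tag{2}$$

They form the set $S_{\rm KKT}(p)$, and their $x$-components are the *stationary points*. We fix a KKT pair $(0,y_0)$ for $p=0$ and discard the constraints that are inactive at it. Problem (1) is *stable* if there are a neighborhood $\mathcal U$ of $(0,y_0)$ and a constant $\kappa$ such that

$$\emptyset\ne S_{\rm KKT}(p)\cap\mathcal U\subset(0,y_0)+\kappa|p|\mathbb B\quad\text{for all }p\text{ near }0.\tag{3}$$

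Dontchev and Rockafellar [5] call such a map locally nonempty-valued and upper-Lipschitz. The property appears in Pang [16] and is now often called robust isolated calmness.

Put $c=\nabla_xg_0(0,0)$, $b_i=\nabla_xg_i(0,0)$, $A=\nabla^2_{xx}L(0,0,y_0)$ and $q(x)=\frac12\langle x,Ax\rangle$. The *model* of (1) is the quadratic program

$$\text{minimize }\langle c,x\rangle+q(x)\ \text{ over }\ T=\{x\mid\langle b_i,x\rangle=0\ (i\le r),\ \langle b_i,x\rangle\le0\ (i>r)\},\tag{4}$$

together with its KKT pair $(0,y_0)$. Conversely, (1) is a *realization* of (4). The simplest realizations have no parameter $w$ and add to the objective of (4) a $C^2$ function $\rho(x)$ with $\nabla\rho(0)=0$ and $\nabla^2\rho(0)=0$. We then speak of *the model with higher-order term* $\rho$. A model is *robust* if all its realizations are stable.

Many Lipschitzian properties of $S_{\rm KKT}$ can be read off the model. Examples are local single-valuedness with Lipschitz continuity, the Aubin property [17], [4], and the upper estimate in (3).

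**Theorem 1.1** ([5], Corollary 2.4). *The inclusion in (3), without the requirement of nonemptiness, holds for some $\mathcal U$ and $\kappa$ if and only if $(0,y_0)$ is an isolated KKT pair of (4).*

At a local minimizer, stability is equivalent to the strict Mangasarian-Fromovitz condition combined with the second-order sufficient condition ([5], Theorem 2.6). Ding, Sun and Zhang [3] extended this to $C^2$-cone reducible constraints. Without local optimality, the standard sufficient condition is that a topological degree be nonzero; see Gowda and Pang [10] and [7, Chapter 5]. For generalized equations, it is remarked in [5, Section 2] that higher-order perturbations need not preserve Pang's property. This raises the question of which models are robust. An answer would be the weakest condition on the data in (4) that guarantees stability.

We show that the question has no effective answer. By Theorem 4.1, no algorithm decides whether a model with rational data is robust. This is so for $n=38$ with $m$ unrestricted, and also for the constraints $x\ge0$ with $n$ unrestricted. Moreover, every sufficient condition that an algorithm can verify misses some robust model. Corollary 4.5 gives, for every $\ell$, a model in 38 variables that is not robust although all its realizations by polynomials of degree at most $\ell$ are stable. These results concern the family of all realizations. Stability of a single polynomial program with rational coefficients is decidable, by Tarski's theorem [20].

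Section 2 treats models with linearly independent constraints and nonsingular reduced Hessians, for which Theorem 2.2 characterizes robustness by a finite test. Section 3 supplies the topological tools. Section 4 contains the main construction, a quadratic program whose isolated stationary point opens into a prescribed polytope when the objective is tilted. The tilted objective is constant on this polytope, so terms of arbitrarily high order determine whether any of its points survive.

We write $\mathbb B$ for the closed unit ball and $B$ for the matrix with rows $b_i$. For a convex polyhedron $C$, the tangent and normal cones are $T_C(x)$ and $N_C(x)$, and $x$ is *stationary for $f$ on $C$* if $-\nabla f(x)\in N_C(x)$. We often use that $N_C(x')\subset N_C(x)$ for $x'$ near $x$, and likewise for subdifferentials of polyhedral convex functions. The empty set is not contractible.

## 2. NONSINGULAR MODELS

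Let $I_1$ consist of the indices $i\le r$ and those with $y_{0i}>0$, and let $I_2$ consist of the others. For disjoint index sets $E\supset I_1$ and $F$, put

$$D(E,F)=\{x\mid\langle b_i,x\rangle=0\ (i\in E),\ \langle b_i,x\rangle\le0\ (i\in F)\}.$$

The *critical cone of the model* is $D(I_1,I_2)=T\cap c^\perp$. We call the model *nonsingular* if the $b_i$ are linearly independent and $q$ is nondegenerate on each subspace $D(E,\emptyset)$. This is assumed throughout the section.

Let $D=D(E,F)$. A stationary point of $q+\langle v,\cdot\rangle$ on $D$ is determined by its active set, so there are finitely many. For $v=0$ the only one is the origin. By compactness and homogeneity, there is $\mu>0$ with

$$\operatorname{dist}(-Ax,N_D(x))\ge\mu|x|\quad\text{for all }x\in D.\tag{5}$$

The *critical cone* at a stationary point $\bar x$ is $T_D(\bar x)\cap(A\bar x+v)^\perp$. It has the form $D(E',F')$, where $F'$ consists of the active indices in $F$ with zero multiplier. Write $\operatorname{lin}D=D\cap(-D)$ and

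$$\Lambda(D)=\operatorname{span}D\cap(\operatorname{lin}D)^\perp .$$

If $0\ne v\in\Lambda(D)$, then $F'\ne F$. Indeed, $F'=F$ would give $\bar x\in\operatorname{lin}D$ and $A\bar x+v\perp\operatorname{span}D$. Then $A\bar x\perp\operatorname{lin}D$, so $\bar x=0$ and $v=0$. The following recursion on $|F|$ is therefore well founded.

**Definition 2.1.** *The cone $D=D(E,F)$ is* secure *if, for every nonzero $v\in\Lambda(D)$, the function $q+\langle v,\cdot\rangle$ has a stationary point on $D$ whose critical cone is secure.*

Subspaces are secure, since for them $\Lambda(D)=\{0\}$. The vectors $v$ that admit a stationary point with a given critical cone form the projection of a set defined by linear equations and strict linear inequalities. For rational data, security can thus be checked by linear elimination, applied to at most $3^{|I_2|}$ cones.

**Theorem 2.2.** *For a nonsingular model the following are equivalent:*

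(i) *The model is robust;*

(ii) *The model is stable with every $C^\infty$ higher-order term whose derivatives of all orders vanish at $0$;*

(iii) *The critical cone of the model is secure.*

The proof uses the *reduction lemma* ([6], Lemma 2E.4). If $C$ is a convex polyhedron, $\bar z\in N_C(\bar x)$ and $C'=T_C(\bar x)\cap\bar z^\perp$, then for all small $\xi$ and $\zeta$,

$$\bar z+\zeta\in N_C(\bar x+\xi)\iff\zeta\in N_{C'}(\xi).\tag{6}$$

**Lemma 2.3.** *If $D$ is secure, there is $\varepsilon>0$ such that $-Ax-\Phi(x)\in N_D(x)$ has a solution for every $\Phi:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant at most $\varepsilon$. All solutions satisfy $|x|\le2|\Phi(0)|/\mu$.*

**Proof.** The estimate follows from (5) when $\varepsilon\le\mu/2$. We prove existence by induction on $|F|$. Suppose that there are no solutions for maps $\Phi_k$ whose Lipschitz constants tend to zero.

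Since $q$ is nondegenerate on $\operatorname{lin}D$, the contraction principle gives, for large $k$, a point $x_k\in\operatorname{lin}D$ with $Ax_k+\Phi_k(x_k)\perp\operatorname{lin}D$. Replace $\Phi_k$ by the orthogonal projection of $Ax_k+\Phi_k(x_k+\cdot)$ on $\operatorname{span}D$. This does not affect solvability or increase the Lipschitz constant, and now $\Phi_k(0)\in\Lambda(D)$. The number $t_k=|\Phi_k(0)|$ is positive, because $0$ is not a solution. For $F=\emptyset$ this is already a contradiction.

After replacing $\Phi_k$ by $\Phi_k(t_k\,\cdot)/t_k$ and passing to a subsequence, $\Phi_k$ converges locally uniformly to a unit vector $v\in\Lambda(D)$. Choose a stationary point $\bar x$ of $q+\langle v,\cdot\rangle$ with secure critical cone $D'$. By induction, the inclusions

$$-A\xi-(\Phi_k(\bar x+\xi)-v)\in N_{D'}(\xi)$$

have solutions $\xi_k\to0$. By (6), $\bar x+\xi_k$ solves the inclusion for $\Phi_k$ when $k$ is large, a contradiction. □

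**Lemma 2.4.** *Let $D$ fail to be secure, let $v$ be a vector violating Definition 2.1, and let $Z$ be the set of stationary points of $q+\langle v,\cdot\rangle$ on $D$. For every $k\ge1$ and $\varepsilon>0$ there is a $C^\infty$ function $H$, supported in $Z+\varepsilon\mathbb B$ and with $\|H\|_{C^k}\le\varepsilon$, such that $q+\langle v,\cdot\rangle+H$ has no stationary point on $D$.*

**Proof.** We use induction on $|F|$, and may take $\varepsilon$ as small as we like. If $Z=\emptyset$, take $H=0$. Otherwise let $\bar x\in Z$. Its critical cone $D'$ is not secure. Let $v'$ be a violating vector for $D'$, and let $H'$ be supplied by the induction hypothesis. For $t>0$ put

$$h(\xi)=t\langle v',\xi\rangle+t^2H'(\xi/t).$$

By scaling, $q+h$ has no stationary point on $D'$.

Let $\chi$ be a smooth function supported in $\varepsilon\mathbb B$ and equal to 1 near $(\varepsilon/2)\mathbb B$. Choosing first $t$ and then $H'$ small, we make $\|\chi h\|_{C^k}$ arbitrarily small. By (5) for $D'$, the function $q+\chi h$ then has no stationary point with $|\xi|\ge\varepsilon/2$, and hence none at all.

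Let $H$ be the sum over $\bar x\in Z$ of the functions $(\chi h)(\cdot-\bar x)$. For small $\varepsilon$ the balls $\bar x+\varepsilon\mathbb B$ are disjoint, and (6) excludes stationary points in each of them. Outside these balls $H=0$, so there are none there either. □

**Proof of Theorem 2.2.** Clearly (i) implies (ii). Let $D$ be the critical cone of the model.

Assume (iii) and take any realization. The implicit function theorem gives a local $C^2$ map $\Xi(p,\xi)=\xi+B^\top\lambda(p,\xi)$ with

$$g_i(w,\Xi(p,\xi))-u_i=\langle b_i,\xi\rangle\ \ (i\ge1),\qquad\Xi(0,0)=0,\qquad\nabla_\xi\Xi(0,0)=I.$$

In the coordinates $\xi$, problem (1) asks to minimize a $C^2$ function $f(p,\xi)$ over $T$. Since $f(0,\xi)=L(0,\Xi(0,\xi),y_0)+\langle c,\xi\rangle$, its gradient at the origin is $c$ and its Hessian is $A$.

Put $\Phi_p(\xi)=\nabla_\xi f(p,\xi)-c-A\xi$. Then $\Phi_p(0)=O(|p|)$, and for small $p$ the Lipschitz constant of $\Phi_p$ on a small fixed ball is as small as Lemma 2.3 requires. Extend $\Phi_p$ by composing it with the projection on that ball. Lemma 2.3 and (6) give a stationary point of (1) of size $O(|p|)$. By linear independence, its multiplier tends to $y_0$. The pair $(0,y_0)$ is isolated for (4) by (5), (6) and linear independence. Theorem 1.1 now gives stability, which proves (i).

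Suppose that (iii) fails, and take $v$ and $Z$ as in Lemma 2.4. Choose $a$ and $R$ with $Z+a+\mathbb B\subset\{R<|x|<2R\}$, and put $t_k=2^{-k}$. Take functions $H_k$ from Lemma 2.4, supported in $Z+\mathbb B$ and so small that

$$\rho_k(x)=t_k^2H_k(x/t_k-a)\quad\text{satisfies}\quad\|\rho_k\|_{C^k}\le2^{-k}.$$

The $\rho_k$ are supported in the disjoint annuli $\{Rt_k<|x|<2Rt_k\}$. Their sum $\rho$ is $C^\infty$, and all its derivatives vanish at $0$.

Give the model with higher-order term $\rho$ the parameters $v_k=t_k(v-Aa)$ and $u_k=t_kBa$. Stability would provide stationary points $x_k=t_k(a+\xi_k)$ with $\xi_k$ bounded. By (6), for large $k$,

$$-A\xi_k-v-\nabla\rho(x_k)/t_k\in N_D(\xi_k).$$

As $\nabla\rho(x_k)/t_k\to0$, all cluster points of $\xi_k$ lie in $Z$. For large $k$, then, $x_k$ lies in the $k$th annulus and $\nabla\rho(x_k)/t_k=\nabla H_k(\xi_k)$. This contradicts the choice of $H_k$, so (ii) fails. □

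The cones $D(E,F)$ are those of the critical face condition for strong regularity in [4]. That condition imposes a requirement on every one of them, whereas Definition 2.1 asks for one suitable cone for each $v$. The related property of solvability for all right sides in linear complementarity is known to be fragile: Kelly and Watson [11] showed that small changes of the matrix can destroy it.

## 3. PERSISTENCE AND REMOVAL OF STATIONARY POINTS

We now drop nonsingularity. A model will be called *conic* if

(a) $r=0$, $c=0$ and $y_0=0$;

(b) some vector $e$ satisfies $\langle b_i,e\rangle\le-1$ for all $i$;

(c) the origin is the only stationary point of $q$ on $T$.

Its only KKT pair is then $(0,0)$. By Theorem 1.1, a realization can fail to be stable only by losing its nearby KKT pairs.

A conic model is *persistent* if, whenever $g_0^k\to q$ and $g_i^k\to\langle b_i,\cdot\rangle$ in $C^1(\mathbb B)$, the problem

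$$\text{minimize }g_0^k(x)\quad\text{subject to }g_i^k(x)\le0,\ \ 1\le i\le m,\tag{7}$$

has a stationary point in $\mathbb B$ for all large $k$. For $\ell\ge2$, it is *$\ell$-persistent* if this holds whenever the $g_i^k$ are polynomials of degree at most $\ell$.

**Lemma 3.1.** *A persistent conic model is robust. If a conic model is $\ell$-persistent, every realization whose functions are polynomials of degree at most $\ell$ in $x$ is stable.*

**Proof.** Take a realization and nonzero parameters $p_k\to0$, and put $t_k=|p_k|^{1/2}$. The functions

$$g_0^k(x)=\frac{g_0(w_k,t_kx)-g_0(w_k,0)+t_k\langle v_k,x\rangle}{t_k^2},\qquad g_i^k(x)=\frac{g_i(w_k,t_kx)-u_{ki}}{t_k}$$

converge in $C^1(\mathbb B)$ to $q$ and $\langle b_i,\cdot\rangle$. This rescaling respects the degree bound $\ell$. Hence for large $k$, problem (1) has a KKT pair $(x_k,y_k)$ for $p_k$ with $|x_k|\le t_k$. Multiplying the first equation in (2) by $e$ shows that $y_k\to0$. Now apply Theorem 1.1. □

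**Lemma 3.2.** *A conic model is persistent if the set $\mathcal N=\{x\in T\mid q(x)<0\}$ is not contractible.*

**Proof.** Suppose that, along some sequence as above, (7) has no stationary point in $\mathbb B$. Let $C_k$ be the set of its feasible points in $\mathbb B$. Let $\varepsilon_k\to0$ bound all the differences $|g_i^k-\langle b_i,\cdot\rangle|$ on $\mathbb B$. By (b),

$$(T+\varepsilon_ke)\cap\mathbb B\subset C_k,\qquad C_k+\varepsilon_ke\subset T.\tag{8}$$

For large $k$ we have $\langle\nabla g_i^k,e\rangle<0$ on $\mathbb B$ for $i\ge1$. Gordan's alternative therefore gives, at each $x\in C_k$, a unit vector $V$ with

$$\langle\nabla g_0^k(x),V\rangle<0,\qquad\langle\nabla g_i^k(x),V\rangle<0\ \text{ for all active }i.\tag{9}$$

By (c), such a vector also exists for the model at each nonzero $x\in T$. It serves for (7) at nearby points when $k$ is large. By compactness, there is $\beta>0$ such that, for all large $k$, the first product in (9) can be made less than $-\beta$ whenever $|x|\ge1/2$. A partition of unity yields a smooth vector field $V_k$ with $|V_k|\le1$ that has these properties on $C_k$. Its trajectories starting in $C_k$ stay there as long as $|x|<1$.

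Let $\alpha:S^{j-1}\to\mathcal N$ be continuous, where $j\ge0$ and $S^{-1}=\emptyset$. We show that $\alpha$ extends to a map of the $j$-ball into $\mathcal N$. Since $\mathcal N$ is a cone, we may assume $|\alpha|<1/2$. Extend $\alpha$ radially to a map $\bar\alpha$ of the ball into $T\cap\{q\le0\}$, with $\bar\alpha(0)=0$. Choose $\delta\in(0,\beta/4)$ with $q\circ\alpha\le-2\delta$.

For large $k$, the map $\bar\alpha+\varepsilon_ke$ takes values in $C_k\cap\{|x|<1/2\}$. On its image $g_0^k\le\delta$, and on the image of the sphere $g_0^k\le-\delta$. Move each point along $V_k$ until $g_0^k\le-\delta$. No point reaches $|x|=1$ before stopping, since crossing the annulus lowers $g_0^k$ by at least $\beta/2>2\delta$. The stopping time is finite and continuous, because $g_0^k$ decreases at a uniform positive rate on the compact set $C_k$.

Add $\varepsilon_ke$ to the resulting map. By (8), for large $k$ we obtain a map of the ball into $\mathcal N$. Its boundary values $\alpha+2\varepsilon_ke$ are linearly homotopic to $\alpha$ in $\mathcal N$.

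Thus $\mathcal N$ is nonempty and path connected, with trivial homotopy groups. Being open in a polyhedron, it is contractible by Whitehead's theorem. □

For example, $2x_1x_2-\frac12(x_1^2+x_2^2)$ on $\mathbb R^2_+$ gives a robust model whose stationary point is not a minimizer: here $\mathcal N$ has two components. The proof of Lemma 3.2 is a deformation argument of the kind used for the stability of critical groups; see Chang [1] and Corvellec and Hantoute [2]. To remove stationary points, we need the $h$-cobordism theorem in its relative form.

**Theorem 3.3** (Smale [18]; see also [22], Chapter 5). *Let $W$ be a compact, simply connected smooth manifold with corners, of dimension at least 6. Suppose that $\partial W$ consists of disjoint compact manifolds $M_-$ and $M_+$ and a lateral part identified with $\partial M_-\times[-\delta,\delta]$, which meets $M_\pm$ in $\partial M_\pm=\partial M_-\times\{\pm\delta\}$. If both inclusions $M_\pm\subset W$ are homotopy equivalences, the identification extends to a diffeomorphism of $W$ onto $M_-\times[-\delta,\delta]$ that takes $M_\pm$ to $M_-\times\{\pm\delta\}$.*

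**Lemma 3.4.** *Let $d\ge6$. Let $\varphi:\mathbb R^d\to\mathbb R$ be positively homogeneous of degree one, and $C^\infty$ without critical points away from $0$. If $\{\varphi<0\}$ and $\{\varphi>0\}$ are contractible, then $\varphi$ can be changed within any given neighborhood of $0$ into a $C^\infty$ function without critical points.*

**Proof.** By Euler's identity, $0$ is a regular value of the restriction of $\varphi$ to the unit sphere $S$. Choose $\delta>0$ so that all values in $[-\delta,\delta]$ are regular for this restriction, and put

$$W=\mathbb B\cap\{|\varphi|\le\delta\},\qquad M_\pm=\mathbb B\cap\{\varphi=\pm\delta\}.$$

Then $W$ is a star-shaped manifold with corners. Its lateral boundary $S\cap W$ is a product on which $\varphi$ is the projection to $[-\delta,\delta]$. Radial projection identifies $M_\pm$ with $S\cap\{\pm\varphi\ge\delta\}$, a deformation retract of $\{\pm\varphi>0\}$. So $W$ and $M_\pm$ are contractible. Theorem 3.3 gives a smooth function $f:W\to[-\delta,\delta]$ without critical points that equals $\varphi$ on $\partial W$.

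On $M_\pm$, the gradients of $f$ and $\varphi$ are positive multiples of each other. On $S\cap W$, they have the same nonzero component tangent to $S$. Their convex combinations are therefore bounded away from zero on a neighborhood $O$ of $\partial W$ in $W$, which we choose away from the origin.

Let $s(x)=\operatorname{dist}(x,\partial W)$, so that $|f-\varphi|\le Cs$ on $W$ for some constant $C$. For each $\varepsilon>0$ there is a smooth $\chi:W\to[0,1]$ that vanishes near $\partial W$, equals 1 outside $O$, and satisfies $|\nabla\chi|\le2\varepsilon/s$. To obtain it, truncate $1+\varepsilon\log(s/s_0)$ to $[0,1]$, with $s_0$ small, and mollify. For small $\varepsilon$, the function $\varphi+\chi(f-\varphi)$, extended by $\varphi$ outside $W$, is smooth and has no critical points. Rescaling moves the change into the given neighborhood. □

The use of handle theory to simplify an isolated critical point is classical; see King [12]. What we need is a version of Lemma 3.4 on a polytope, with boundary conditions of two opposite signs.

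For a polytope $P$ with $0$ in its interior, let $\gamma_P$ be its gauge and $P^\circ$ its polar. Thus $\gamma_P(x)$ is the maximum of $\langle\cdot,x\rangle$ over $P^\circ$, and $\partial\gamma_P(x)$ is the set of maximizers. At boundary points of $P$ this set generates $N_P(x)$. Two such polytopes $P$ and $Q$ are *transversal* if

$$N_P(x)\cap N_Q(x)=\{0\}\quad\text{for all }x\in P\cap Q.\tag{10}$$

We associate with them the cones $\Omega_-=\{\gamma_P<\gamma_Q\}$ and $\Omega_+=\{\gamma_P>\gamma_Q\}$.

**Lemma 3.5.** *Let $P,Q\subset\mathbb R^d$ be transversal, with $d\ge6$. If $\Omega_-$ and $\Omega_+$ are contractible, there is a polynomial $h$ such that*

$$\nabla h(x)\notin N_Q(x)-N_P(x)\quad\text{for all }x\in P\cap Q.\tag{11}$$

**Proof.** Put $\psi=\gamma_P-\gamma_Q$ and $\Delta(x)=\partial\gamma_P(x)-\partial\gamma_Q(x)$. For $x\ne0$, a common subgradient $z$ of the gauges would satisfy $\langle z,x\rangle=\gamma_P(x)=\gamma_Q(x)>0$. After scaling $x$, this would violate (10). Hence $0\notin\Delta(x)$. Separation and a partition of unity on the unit sphere give a smooth vector field $V$ on $\mathbb R^d\setminus\{0\}$, positively homogeneous of degree one, with

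$$\langle z,V(x)\rangle\le-2|x|\quad\text{for all }z\in\Delta(x).$$

For either gauge, put $\gamma^\varepsilon(x)=\int\gamma(x+\varepsilon|x|y)\,\omega(y)\,dy$, where $\omega$ is a smooth probability density supported in $\mathbb B$. This function is positively homogeneous and is smooth away from $0$. It differs from $\gamma$ by $O(\varepsilon|x|)$. Differentiation under the integral shows that

$$x_k\to x\ne0,\ \ \varepsilon_k\to0\quad\Longrightarrow\quad\operatorname{dist}(\nabla\gamma^{\varepsilon_k}(x_k),\partial\gamma(x))\to0.\tag{12}$$

For small $\varepsilon$, the function $\varphi=\gamma_P^\varepsilon-\gamma_Q^\varepsilon$ thus satisfies $\langle\nabla\varphi(x),V(x)\rangle\le-|x|$. In particular, it has no critical points away from $0$.

Let $\Theta_s$ be the flow of $V$, which is complete by homogeneity. Both $\varphi$ and $\psi$ decrease along it. Between $x$ and $\Theta_1x$ they drop by at least a fixed multiple of $|\Theta_1x|$, independently of $\varepsilon$. For small $\varepsilon$, therefore, $\Theta_1$ maps each of the sets $\{\varphi<0\}$ and $\{\psi<0\}$ into the other. As $\Theta_2$ is homotopic to the identity within each of them, the two sets are homotopy equivalent. The same argument with $\Theta_{-1}$ applies to the positive sets. So $\varphi$ meets the hypotheses of Lemma 3.4.

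We claim that, for small $\varepsilon$, the function $\varphi$ satisfies (11) on the boundary of $P\cap Q$. Otherwise there are $\varepsilon_k\to0$ and boundary points $x_k\to x$ with

$$\nabla\gamma_P^{\varepsilon_k}(x_k)+\lambda_kz_k^P=\nabla\gamma_Q^{\varepsilon_k}(x_k)+\mu_kz_k^Q.$$

Here $z_k^P\in\partial\gamma_P(x_k)$, $z_k^Q\in\partial\gamma_Q(x_k)$ and $\lambda_k,\mu_k\ge0$. Also $\lambda_k=0$ if $\gamma_P(x_k)<1$, and $\mu_k=0$ if $\gamma_Q(x_k)<1$. Write the two sides as $(1+\lambda_k)\bar z_k^P$ and $(1+\mu_k)\bar z_k^Q$. By (12), along a subsequence $\bar z_k^P\to z^P\in\partial\gamma_P(x)$ and $\bar z_k^Q\to z^Q\in\partial\gamma_Q(x)$. Multiplying by $x$ gives

$$\frac{1+\lambda_k}{1+\mu_k}\to\frac{\gamma_Q(x)}{\gamma_P(x)}.$$

If the limit is less than 1, then $\gamma_Q(x)<1$, so $\mu_k=0$ eventually and the quotients are at least 1. This is impossible, and a limit greater than 1 is excluded symmetrically. Hence $z^P=z^Q$, contrary to $0\notin\Delta(x)$.

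Now change $\varphi$ near the origin, in the interior of $P\cap Q$, by Lemma 3.4. The result is a smooth function satisfying (11). The cones in (11) are polyhedral, and each contains those at nearby points, so they define a map with closed graph. Condition (11) therefore survives a sufficiently close $C^1$ approximation by a polynomial on $P\cap Q$. □

## 4. UNDECIDABILITY

Let $\mathcal M_1$ be the class of conic models with rational data and $n=38$. Let $\mathcal M_2$ be the class of conic models with rational data whose constraints are $x\ge0$, with $n$ arbitrary. Membership in either class is decidable by Tarski's theorem.

**Theorem 4.1.** *For each of the classes $\mathcal M_1$ and $\mathcal M_2$, no algorithm decides whether a given member is robust. The robust members do not even form a recursively enumerable set. Both assertions remain true if robustness is replaced by stability with every higher-order term that is a homogeneous polynomial of degree at least three.*

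We reduce the following problem to robustness. Its undecidability comes from Novikov's work on the recognition of spheres.

**Theorem 4.2** (Novikov; see [21], §10, and [19], Appendix). *No algorithm decides whether a finite simplicial complex of dimension at most 5 is contractible.*

**Theorem 4.3.** *For each of the classes $\mathcal M_1$ and $\mathcal M_2$, an algorithm turns a nonempty finite simplicial complex $K$ of dimension at most 5 into a model in that class for which the following are equivalent:*

(i) *$K$ is not contractible;*

(ii) *The model is persistent;*

(iii) *The model is robust;*

(iv) *For infinitely many $\ell\ge3$, the model is stable with every higher-order term that is a homogeneous polynomial of degree $\ell$.*

The first step encodes $K$ by two polytopes.

**Lemma 4.4.** *From $K$ one can compute transversal rational polytopes $P,Q\subset\mathbb R^{12}$ such that $\Omega_-$ is homotopy equivalent to $K$, and $\Omega_+$ is contractible whenever $K$ is.*

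**Proof.** Label the vertices of $K$ by distinct integers in $\{1,\dots,k\}$, where $k\ge13$. Let $P$ be the cyclic polytope spanned by the points $(j,j^2,\dots,j^{12})$, $1\le j\le k$, translated so that their centroid is $0$.

For a simplex $J$ of $K$, the polynomial $\prod_{j\in J}(t-j)^2$ has degree at most 12. It therefore defines an affine function that is nonnegative on $P$ and vanishes there exactly on the simplex spanned by $J$. Normalize this function to the form $1-\langle a_J,\cdot\rangle$. In this way $K$ becomes a subcomplex of $\partial P$. Put

$$Q_1=\{x\in2P\mid\langle a_J,x\rangle\le1\text{ for all }J\in K\}.$$

On $\partial P$ we have $\gamma_{Q_1}\le1$, with equality exactly on $K$.

Compute a rational triangulation of $\partial P$ on whose simplices $\gamma_{Q_1}$ is affine. The vertices with value 1 span a subdivision of $K$. Let $K'$ be the subcomplex spanned by the other vertices. Choose a rational $\theta$ with $\max_{K'}\gamma_{Q_1}<\theta<1$, and put $Q=\theta Q_1$.

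Each simplex of the triangulation is the join of its parts in $K'$ and in $K$. Along the joining segments, $\gamma_P=1$, while $\gamma_Q$ increases affinely from a value below 1 to a value above 1. Every point of $\partial P\cap\partial Q$ is interior to such a segment. The normals to $P$ at that point are orthogonal to the segment, and the nonzero normals to $Q$ are not. This proves (10).

Sliding along the segments deformation retracts $\Omega_-\cap\partial P$ onto $K$. It also deformation retracts both $\Omega_+\cap\partial P$ and $\partial P\setminus K$ onto $K'$. The set $\partial P\setminus K$ is simply connected by general position, since $K$ has codimension at least 6 in the sphere $\partial P$. If $K$ is contractible, this set is also acyclic by Alexander duality, and hence contractible. Finally, each cone $\Omega_\pm$ is homotopy equivalent to its intersection with $\partial P$. □

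**Proof of Theorem 4.3.** We treat $\mathcal M_1$ first. Take $P$ and $Q$ from Lemma 4.4. The variable is $x=(\tau,\xi,\sigma,\eta,\zeta)$, with $\tau,\sigma\in\mathbb R$ and $\xi,\eta,\zeta\in\mathbb R^{12}$, so that $n=38$. The model is

$$\begin{aligned}q(x)&=\tfrac12\tau^2+\sigma(\tau+\sigma)-\langle\zeta,\xi+\eta\rangle,\\ T&=\{x\mid\tau\ge0,\ \xi\in\tau P,\ \sigma\ge0,\ \eta\in\sigma P,\ \zeta\in\sigma Q^\circ\}.\end{aligned}\tag{13}$$

The cone $T$ is polyhedral, and its facet inequalities can be computed. It contains $(1,0,1,0,0)$ in its interior, which gives (b).

Write $\xi=\tau\hat\xi$, $\eta=\sigma\hat\eta$ and $\zeta=\sigma\hat\zeta$, with $\hat\xi,\hat\eta\in P$ and $\hat\zeta\in Q^\circ$. Then

$$q=\tfrac12\tau^2+\sigma\tau\,(1-\langle\hat\zeta,\hat\xi\rangle)+\sigma^2(1-\langle\hat\zeta,\hat\eta\rangle).\tag{14}$$

By the chain rule, a stationary point of any smooth function on $T$ is stationary in each of the variables $\tau,\hat\xi,\sigma,\hat\eta,\hat\zeta$ separately, for any such representation.

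*Step 1. For $t\ge0$, every stationary point of $q-t\tau$ on $T$ satisfies*

$$\sigma=0,\qquad\tau=t,\qquad\xi\in t(P\cap Q).\tag{15}$$

Suppose that $\sigma>0$. If $\tau=0$, choose $\hat\xi=\hat\eta$. Stationarity in $\hat\xi$ and $\hat\eta$ says that both maximize $\langle\hat\zeta,\cdot\rangle$ over $P$. Call the maximum $\nu$. Stationarity in $\sigma$ gives $(\tau+2\sigma)(1-\nu)=0$, so $\nu=1$. The point

$$\bar\xi=\frac{\tau\hat\xi+\sigma\hat\eta}{\tau+\sigma}\in P$$

thus satisfies $\hat\zeta\in N_P(\bar\xi)$ and $\langle\hat\zeta,\bar\xi\rangle=1$. Stationarity in $\hat\zeta$ says that $\hat\zeta\in\partial\gamma_Q(\bar\xi)$. Hence $\gamma_Q(\bar\xi)=1$ and $0\ne\hat\zeta\in N_Q(\bar\xi)$, contrary to (10).

So $\sigma=0$. Stationarity in $\tau$ now gives $\tau=t$. Stationarity in $\sigma$ gives $\tau(1-\langle\hat\zeta,\hat\xi\rangle)\ge0$ for every $\hat\zeta\in Q^\circ$. This proves (15). The case $t=0$ gives (c), so the model is conic.

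*Step 2. (i) implies (ii).* If $x\in\mathcal N$, then $\sigma>0$, and (14) shows that

$$\pi(x)=\frac{\xi+\eta}{\tau+\sigma}\in P$$

satisfies $\langle\hat\zeta,\pi(x)\rangle>1$. Thus $\pi$ maps $\mathcal N$ continuously into $\Omega_-$.

For $a\in\Omega_-\cap\partial P$, let $\hat\zeta(a)$ be the weighted average of the vertices $z$ of $Q^\circ$ with weights $\max\{0,\langle z,a\rangle-1\}$. It depends continuously on $a$, and $\langle\hat\zeta(a),a\rangle>1$. Hence $(0,0,1,a,\hat\zeta(a))$ belongs to $\mathcal N$, and $\pi$ sends it to $a$. The inclusion $\Omega_-\cap\partial P\subset\Omega_-$, which is a homotopy equivalence, therefore factors through $\mathcal N$. If $\mathcal N$ were contractible, so would be $\Omega_-$ and $K$. Lemma 3.2 now gives the implication.

Lemma 3.1 shows that (ii) implies (iii), and (iii) clearly implies (iv).

*Step 3. (iv) implies (i).* Let $K$ be contractible. Lemmas 4.4 and 3.5 give a polynomial $h$ satisfying (11). For any $\ell\ge\max\{3,\deg h\}$, the function

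$$\rho(x)=\tau^\ell h(\xi/\tau)$$

is a homogeneous polynomial of degree $\ell$. Suppose that the model with this higher-order term is stable. Then for small $t>0$, the function $q+\rho-t\tau$ has a stationary point on $T$ of size $O(t)$. Dividing these points by $t$, we obtain bounded stationary points of

$$q-\tau+t^{\ell-2}\rho .$$

Take a sequence $t\downarrow0$ along which they converge; we suppress its index. The limit is stationary for $q-\tau$. By (15), $\sigma\to0$, $\tau\to1$ and $\hat\xi\to\bar\xi\in P\cap Q$. Stationarity in $\hat\xi$ gives, for small $t$,

$$\sigma\tau\hat\zeta-t^{\ell-2}\tau^\ell\,\nabla h(\hat\xi)\in N_P(\hat\xi)\subset N_P(\bar\xi).\tag{16}$$

We claim that $\sigma\hat\zeta\in N_Q(\bar\xi)$ along a subsequence. This is clear if $\sigma=0$ infinitely often. Otherwise, stationarity in $\hat\zeta$ gives, for small $t$,

$$\hat\zeta\in\partial\gamma_Q(\tau\hat\xi+\sigma\hat\eta)\subset\partial\gamma_Q(\bar\xi),$$

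so that $\langle\hat\zeta,\bar\xi\rangle=\gamma_Q(\bar\xi)$. Stationarity in $\sigma$ gives

$$\tau(1-\langle\hat\zeta,\hat\xi\rangle)+2\sigma(1-\langle\hat\zeta,\hat\eta\rangle)=0.$$

In the limit, $\gamma_Q(\bar\xi)=1$. Hence $\hat\zeta\in N_Q(\bar\xi)$, as claimed.

It follows from (16) that $\nabla h(\hat\xi)$ lies in the closed cone $N_Q(\bar\xi)-N_P(\bar\xi)$. So does its limit $\nabla h(\bar\xi)$, which contradicts (11). Thus some homogeneous term of every sufficiently high degree makes the model unstable, and (iv) fails.

*Step 4. The class $\mathcal M_2$.* Let $G$ be the matrix whose columns are the vectors $(1,a,0,0,0)$ and $(0,0,1,a,z)$, where $a$ and $z$ run over the vertices of $P$ and $Q^\circ$. Then $G$ maps the orthant $\{\lambda\ge0\}$ onto $T$, and it sends no nonzero point of the orthant to $0$. We take as our model the minimization of $q(G\lambda)$ over $\lambda\ge0$.

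For smooth $f$, a point $\lambda\ge0$ is stationary for $f\circ G$ exactly when $G^\top\nabla f(G\lambda)\ge0$ and $\langle\nabla f(G\lambda),G\lambda\rangle=0$. This says that $G\lambda$ is stationary for $f$ on $T$. So the new model is conic, and Step 3 applies to the higher-order term $\rho\circ G$.

Triangulating $T$ into simplicial cones spanned by columns of $G$ gives a continuous right inverse of $G$ from $T$ to the orthant. Hence $\mathcal N$ is a retract of the corresponding set for the new model, and Step 2 carries over as well. □

**Proof of Theorem 4.1.** Stability with every homogeneous polynomial term of degree at least three lies between (iii) and (iv) of Theorem 4.3. For the models constructed there, both this property and robustness are therefore equivalent to noncontractibility of $K$. Undecidability follows from Theorem 4.2.

The contractible finite complexes can be enumerated, because homology is computable and triviality of a finitely presented group can be verified by a finite search. If the noncontractible complexes of dimension at most 5 could be enumerated too, contractibility would be decidable in that dimension. This proves the remaining assertions. □

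**Corollary 4.5.** *Let $\ell\ge2$. Each of the classes $\mathcal M_1$ and $\mathcal M_2$ contains a model with the following properties:*

(i) *Every realization whose functions are polynomials of degree at most $\ell$ in $x$ is stable;*

(ii) *In every sufficiently high degree, some homogeneous polynomial added to the objective makes the model unstable.*

*The same holds if $\ell\ge2$ is any computable integer-valued function of the data of the model.*

**Proof.** The property of $\ell$-persistence says that, for some $\varepsilon>0$, every program of degree at most $\ell$ with coefficients within $\varepsilon$ of those of the model has a stationary point in $\mathbb B$. This is a first-order sentence over the reals, so it is decidable [20].

By Theorem 4.3, the model built from $K$ is $\ell$-persistent whenever $K$ is not contractible. If it failed to be so for every contractible $K$, contractibility would be decidable. Hence some contractible $K$ gives an $\ell$-persistent model. Lemma 3.1 yields (i), and Steps 3 and 4 yield (ii). □

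The device of combining Novikov's and Tarski's theorems to exclude computable degree bounds is due to Nabutovsky [15], who used it in real algebraic geometry.

The reduction does not depend on the smoothness of the perturbations. Persistence under $C^j$-small changes of the data, for any $1\le j\le\infty$, follows from (ii) of Theorem 4.3. It also implies (iv), by Lemma 3.1. It is therefore undecidable in both classes. For $j=2$, this is the existence part of Kojima's strong stability [14]. When uniqueness is required as well, Kojima's theorem gives an algebraic criterion under the Mangasarian-Fromovitz condition.

Earlier negative results in stability theory are of another kind. Klatte and Kummer [13] showed that strong Lipschitz stability of stationary points is not determined by derivatives up to any fixed order. Gfrerer and Mordukhovich [9] showed that second-order data do not determine tilt stability under the Mangasarian-Fromovitz condition alone. Those results exhibit data that fail to determine a property, whereas Theorem 4.1 says that the data which guarantee stability cannot be recognized.

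The closest undecidability result we know is that of Franek and Krčál [8], on robust solvability of underdetermined systems of equations. For square systems under arbitrary continuous perturbations, the degree is a complete criterion, as they point out. The KKT system is square, but the perturbations considered here must come from an optimization problem. Our proof uses this restriction in Lemma 3.2, and it makes no claim about general perturbations of variational inequalities.

## References

[1] K.-C. Chang, *Infinite Dimensional Morse Theory and Multiple Solution Problems*, Birkhäuser, 1993.

[2] J.-N. Corvellec, A. Hantoute, Homotopical stability of isolated critical points of continuous functionals, *Set-Valued Anal.* **10** (2002), 143–164.

[3] C. Ding, D. Sun, L. Zhang, Characterization of the robust isolated calmness for a class of conic programming problems, *SIAM J. Optim.* **27** (2017), 67–90.

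[4] A. L. Dontchev, R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* **6** (1996), 1087–1105.

[5] A. L. Dontchev, R. T. Rockafellar, Characterizations of Lipschitzian stability in nonlinear programming, in *Mathematical Programming with Data Perturbations*, A. V. Fiacco (ed.), Marcel Dekker, 1998, 65–82.

[6] A. L. Dontchev, R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014.

[7] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[8] P. Franek, M. Krčál, Robust satisfiability of systems of equations, *J. ACM* **62** (2015); arXiv:1402.0858.

[9] H. Gfrerer, B. S. Mordukhovich, Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, *SIAM J. Optim.* **25** (2015), 2081–2119.

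[10] M. S. Gowda, J.-S. Pang, Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory, *Math. Oper. Res.* **19** (1994), 831–879.

[11] L. M. Kelly, L. T. Watson, Q-matrices and spherical geometry, *Linear Algebra Appl.* **25** (1979), 175–189.

[12] H. King, The number of critical points in Morse approximations, *Compositio Math.* **34** (1977), 285–288.

[13] D. Klatte, B. Kummer, Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities, *SIAM J. Optim.* **16** (2005), 96–119.

[14] M. Kojima, Strongly stable stationary solutions in nonlinear programs, in *Analysis and Computation of Fixed Points*, S. M. Robinson (ed.), Academic Press, 1980, 93–138.

[15] A. Nabutovsky, Nonrecursive functions in real algebraic geometry, *Bull. Amer. Math. Soc.* **20** (1989), 61–65.

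[16] J.-S. Pang, Convergence of splitting and Newton methods for complementarity problems: an application of some sensitivity results, *Math. Programming* **58** (1993), 149–160.

[17] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* **5** (1980), 43–62.

[18] S. Smale, On the structure of manifolds, *Amer. J. Math.* **84** (1962), 387–399.

[19] M. Tancer, Recognition of collapsible complexes is NP-complete, *Discrete Comput. Geom.* **55** (2016), 21–38; arXiv:1211.6254.

[20] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[21] I. A. Volodin, V. E. Kuznetsov, A. T. Fomenko, The problem of discriminating algorithmically the standard three-dimensional sphere, *Russian Math. Surveys* **29**:5 (1974), 71–172.

[22] C. T. C. Wall, *Differential Topology*, Cambridge University Press, 2016.
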